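# Subdomain size and number of rounds in parallel Howard's algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel Howard's algorithm solves a discrete Hamilton–Jacobi equation through rounds of Dirichlet problems on subdomains. We ask how many rounds are needed to reach accuracy $\varepsilon$ on a grid of step $h$ in dimension $d\ge2$, if each subdomain has at most $M$ nodes. Shapes, overlaps and the number of threads are unrestricted, and may change at every round. We prove a lower bound of order
$$\frac{1}{h\,\big(M^{2/(d+1)}+M\varepsilon^{(d-1)/2}\big)}$$
for every monotone, consistent, Lipschitz scheme with a fixed stencil. It requires one point where the problem is smooth and the characteristic is oblique to the stencil, a one-sided initial error, and a small $\varepsilon$ no less than $h$ and the discretization error. For the upwind eikonal scheme in a convex polytope with an oblique facet, the bound is attained up to an additive $\log(1/\varepsilon)$. The exponent $2/(d+1)$ is also attained for periodic upwind Bellman problems with finitely many controls and a large enough discount, down to accuracy of order $\sqrt h$. Examples show that it drops to $1/d$ for decompositions fixed in advance and for max-min problems.

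## 1 Introduction

Howard's algorithm [9, 2] solves a discrete Bellman equation through a sequence of linear systems, and the size of these systems is its main practical limit. Festa [7] proposed a parallel version (PHA), which applies Howard's algorithm alternately on the subdomains of a decomposition and on the interface between them. He observed that the interface becomes a bottleneck as the number of threads grows. In [7, Remark 6] he therefore considered arbitrarily many processors, each able to treat only problems of a given size, and suggested decomposing the interface recursively until every piece fits.

This leaves a quantitative question. If each thread can solve a Dirichlet problem with $M$ unknowns, how many parallel rounds are necessary, and which subdomains are best? Overlapping cubes carry information across about $M^{1/d}$ cells per round. A thin subdomain following a characteristic might be expected to carry it across $M$ cells. We show that the relevant quantity is
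$$L(M,\varepsilon):=M^{2/(d+1)}+M\varepsilon^{(d-1)/2}.\tag{1}$$

- **Lower bound (Theorem 1).** Take a monotone, consistent, Lipschitz scheme with a fixed stencil. Suppose that near one point the solution and the Hamiltonian are smooth and the characteristic is oblique to the stencil. Let $\varepsilon$ be small, but no less than $h$ and the discretization error. If the initial error has one sign and is at least $4\varepsilon$ near that point, then $c/(hL)$ rounds are necessary. No convexity is assumed.
- **Finite control sets (Theorem 2).** For periodic upwind Bellman problems with Lipschitz data, large enough discount and $\varepsilon\ge C\sqrt h$, a bounded number of partitions, used cyclically, attain the exponent $2/(d+1)$. They are built without knowing the solution.
- **Eikonal equation (Theorem 3).** Pose the test equation of [7] in a convex polytope with an oblique facet, for instance a rotated square. For the upwind scheme, $M\ge M_0$ and $Ch\le\varepsilon\le\varepsilon_0$, the optimal number of rounds lies between $c/(hL)$ and $C/(hL)+C\log(1/\varepsilon)$. Thus both terms of (1) are sharp.
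- **Two obstructions (Propositions 2 and 3).** On a transport equation covered by Theorem 2, every fixed decomposition needs order $h^{-1}M^{-1/d}$ rounds. This includes the recursive one of [7]. On a max-min problem, even changing decompositions need that many.

Both terms of (1) come from numerical diffusion. A discrete characteristic of length $n$ cells spreads over a width $\sqrt n$, and so occupies $n^{(d+1)/2}$ nodes. Alternatively, a controller may hold it in a cylinder of width $\varepsilon^{-1/2}$ cells at an extra cost of order $\varepsilon$.

Domain decomposition for Bellman equations goes back to [18, 4]. The closest earlier works are the patchy method of Cacace, Cristiani, Falcone and Picarelli [3] and the independent subdomains of Festa [8], both of which shape the subdomains by the optimal dynamics. The authors of [3] observe that interpolation destroys the independence of their patches, and they measure numerically the error caused by confining trajectories to a patch. We know of no earlier lower bound on the number of rounds that is valid for all subdomains of a given size.

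Several of our tools are classical. The lower bound adapts the contact-set proof of the parabolic Alexandrov–Bakelman–Pucci estimate of Krylov and Tso [10, 19]; see [11] for a discrete version and [17] for the sliding of test functions. Here the equation has no ellipticity, and we extract a substitute from monotonicity and consistency alone. The upper bounds use the Markov chain interpretation of upwind schemes [12, 6] and the rounding of controls [16]. The scaling $M^{2/(d+1)}$ also occurs in internal diffusion limited aggregation with drift [14].

Section 2 describes the schemes and the class of methods. Section 3 proves the lower bound, and Section 4 constructs the decompositions that attain it. Section 5 treats fixed decompositions and max-min problems.

## 2 Monotone schemes and local solves

Let $d\ge2$ and $\lambda>0$. Let $\Omega$ be a bounded open subset of $\mathbb R^d$, or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We denote by $v$ a viscosity solution of
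$$\lambda v+H(x,Dv)=0\quad\text{in }\Omega.\tag{2}$$
The nodes are the points of $h\mathbb Z^d$, where $h\le1$, and $1/h$ is an integer in the periodic case. The set of nodes in $\Omega$ is $\Omega_h$, its cardinality is $N$, and $\|\cdot\|$ is the maximum norm on it. Constants $c,C>0$ may change from line to line. They never depend on $h$, $M$, $\varepsilon$ or the chosen subdomains.

Fix a finite stencil $Z\subset\mathbb Z^d\setminus\{0\}$. We consider schemes
$$F[U](x):=\lambda U(x)+G_h\Big(x,\Big(\frac{U(x+hz)-U(x)}h\Big)_{z\in Z}\Big)=0,\qquad x\in\Omega_h,\tag{3}$$
under the following hypotheses, with $K$ independent of $x$ and $h$.

- **(H1)** *Monotonicity.* $G_h(x,\cdot)$ is nonincreasing in each variable.
- **(H2)** *Regularity.* $G_h(x,\cdot)$ is $K$-Lipschitz for the maximum norm.
- **(H3)** *Consistency.* $|G_h(x,(p\cdot z)_{z\in Z})-H(x,p)|\le Kh(1+|p|)$.

By looking at a positive maximum of $U-U'$, we obtain the *comparison principle*: if $F[U]\le F[U']$ on $S\subset\Omega_h$ and $U\le U'$ off $S$, then $U\le U'$ everywhere.

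For $\sigma=(\lambda+K/h)^{-1}$, the map $U\mapsto U-\sigma F[U]$ is order preserving and contracts the maximum norm by the factor $1-\sigma\lambda$. Hence for each $U$ and each $S\subset\Omega_h$ there is a unique grid function $T_SU$ with
$$F[T_SU]=0\ \text{ on }S,\qquad T_SU=U\ \text{ off }S.$$
For a Bellman equation, this is what Howard's algorithm computes on the subdomain $S$. The map $T_S$ is order preserving.

We write $V$ for the solution of (3) with prescribed values outside $\Omega$. All iterates take the same exterior values.

**Definition 1.** A sequence $V^0,V^1,\dots$ is an *$M$-method* if for every $k$ and every $x\in\Omega_h$ there is a set $S\subset\Omega_h$, possibly empty, such that
$$\operatorname{Card}S\le M,\qquad V^{k+1}(x)=(T_SV^k)(x).$$
The passage from $V^k$ to $V^{k+1}$ is a *round*.

The set $S$ may depend on $k$, on $x$, and even on the exact solution. The parallel step and the sequential step of PHA are each a round, provided $M$ bounds the sizes of the subdomains and of the interface. In the recursive version, $M$ only has to bound the sizes of the final pieces.

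**Example 1 (upwind scheme).** Let $H(x,p)=\max_{a\in\mathcal A}\{-f(x,a)\cdot p-l(x,a)\}$ with bounded $f$ and $l$. Set
$$\mathcal L^aU(x)=\sum_{i=1}^d|f_i(x,a)|\,\frac{U(x+h\operatorname{sgn}(f_i(x,a))e_i)-U(x)}h,$$
$$F[U]=\lambda U+\max_{a\in\mathcal A}\{-\mathcal L^aU-l(\cdot,a)\}.\tag{4}$$
Then (H1)–(H3) hold with $Z=\{\pm e_1,\dots,\pm e_d\}$.

**Example 2 (cubes).** Let $S$ consist of the nodes of $\Omega_h$ in the cube centred at $x$ with half side $jh\max_{z\in Z}|z|_\infty$. On $S$, both $T_SU$ and $V$ are fixed by $U\mapsto U-\sigma F[U]$. Applying the contraction on nested cubes gives
$$|T_SU-V|(x)\le(1-\sigma\lambda)^{j+1}\|U-V\|.$$
So every scheme admits an $M$-method that reduces the distance to $V$ by a factor $\exp(-chM^{1/d})$ per round.

## 3 A lower bound for arbitrary decompositions

**Definition 2.** A point $x_0\in\Omega$ is *oblique* if $v$ is $C^3$ near $x_0$, $H$ is $C^3$ near $(x_0,Dv(x_0))$, and the characteristic field
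$$b(x):=-D_pH(x,Dv(x))$$
is such that $b(x_0)$ lies in no proper linear subspace spanned by a subset of $Z$.

The last condition excludes finitely many proper subspaces. For the upwind scheme it says that no coordinate of $b(x_0)$ vanishes.

Fix an oblique point and write $B_r$ for the ball of radius $r$ around it. Choose $r$ so small that $\overline B_{2r}\subset\Omega$, the regularity above holds on $\overline B_{2r}$, and $b$ stays there at a positive distance from the excluded subspaces. Since $b$ is $C^2$ and nonzero, we may also assume that there are $C^2$ flow-box coordinates $(\pi,s):\overline B_{2r}\to\mathbb R^{d-1}\times\mathbb R$, with invertible Jacobian and
$$D\pi\,b=0,\qquad Ds\cdot b=1.\tag{5}$$

**Theorem 1.** *Assume (H1)–(H3), let $x_0$ be oblique, and choose $r$ as above. There are $c,\varepsilon_0>0$ with the following property. Let $h\le\varepsilon\le\varepsilon_0$ and $M\ge1$. Suppose that, at the nodes,*
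$$V\ge v-\varepsilon\ \text{ in }B_{2r},\qquad V^0\ge V\ \text{ in }\Omega,\qquad V^0\ge v+4\varepsilon\ \text{ in }B_r.$$
*If an $M$-method started from $V^0$ satisfies $\|V^k-v\|\le\varepsilon$, then*
$$k\ge\frac{c}{h\,L(M,\varepsilon)}.$$

The obliqueness enters through the following lemma, which takes the place of ellipticity.

**Lemma 1.** *There is $c>0$ such that for all $x\in B_{2r}$ and $w\in\mathbb R^d$ there exists $e\in\mathbb R^d$ with*
$$|e|\le|w|,\qquad e\cdot z\le|w\cdot z|\ \text{ for all }z\in Z,\qquad b(x)\cdot e\ge c|w|.$$

*Proof.* We may assume $w\ne0$. Only finitely many bases of $\mathbb R^d$ are contained in $Z$. So there is $c_1\in(0,1]$, independent of $w$, such that each of them contains a vector $z$ with $|w\cdot z|\ge c_1|w|$. Consequently the vectors $z\in Z$ with $|w\cdot z|<c_1|w|$ span a proper subspace $E$.

Let $e$ have length $c_1|w|/\max_Z|z|$ and point along the component of $b(x)$ orthogonal to $E$. Then $e\cdot z=0$ for $z\in E$, and $e\cdot z\le c_1|w|\le|w\cdot z|$ for the other $z\in Z$. Finally $b(x)\cdot e=|e|\operatorname{dist}(b(x),E)\ge c|w|$. ∎

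The main estimate bounds how far a discrete supersolution can fall below an approximate solution on a set of $M$ nodes. Put $\chi(x)=1-2|x-x_0|^2/r^2$.

**Proposition 1.** *There are $C,\delta_0>0$ such that the following holds for $h\le\delta\le\delta_0$ and $t\ge0$. Let $U$ be a grid function, and define*
$$u=v+\delta\chi-t-U$$
*on the nodes of $B_{2r}$. Suppose that $u>0$ at no more than $M$ nodes, that these nodes lie in $B_r$, and that $F[U]\ge0$ at each of them. Then $\max u\le Ch\delta\,L(M,\delta)$.*

*Proof.* Assume that $m:=\max u>0$, attained at $\bar x$, and put $y(x)=\pi(x)-\pi(\bar x)$. We touch $u$ from above by a $d$-parameter family of functions. We then show that one node can serve only a small set of parameters.

*Step 1: the test functions.* For $y\in\mathbb R^{d-1}$ and $\theta\in\mathbb R$ define
$$\varphi(y)=\max_{|q|\le\sqrt\delta}\Big(q\cdot y-\frac{h|q|^2}{2\delta}\Big),\qquad \gamma(\theta)=\max_{0\le\nu\le\sqrt\delta}\Big(\nu\theta-\frac{h\nu^2}{2\delta}\Big).$$
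The gradient of $\varphi$ is the projection of $\delta y/h$ on the ball of radius $\sqrt\delta$. Likewise $\gamma'$ is the projection of $\delta\theta/h$ on $[0,\sqrt\delta]$. Both are bounded by $\sqrt\delta$ and are $(\delta/h)$-Lipschitz. Moreover $\varphi(0)=0$, $\gamma\ge0$, and
$$\gamma=\frac{h(\gamma')^2}{2\delta}\quad\text{wherever }\gamma'<\sqrt\delta.\tag{6}$$
Consider the parameters
$$\mathcal Q=\{(\mu,q)\in\mathbb R\times\mathbb R^{d-1}:\ m/2<\mu<m,\ \ |q|^2\le\delta\min(1,m/h)\}.$$
For $(\mu,q)\in\mathcal Q$ let
$$P_\theta(x)=\mu+q\cdot y(x)+\varphi(y(x))+\gamma(\theta-s(x)).$$
Since $q\cdot y+\varphi(y)\ge-h|q|^2/(2\delta)\ge-m/2$, we have $P_\theta>0$.

For very negative $\theta$ we have $P_\theta(\bar x)=\mu<u(\bar x)$, while for large $\theta$ we have $P_\theta>u$ at all nodes of $B_{2r}$. Choose $\theta$ with $\max(u-P_\theta)=0$, and a node $x=x(\mu,q)$ where this maximum is attained. Then $u(x)>0$, so $x\in B_r$ and $F[U](x)\ge0$. For small $\delta_0$, the stencil at $x$ lies in $B_{2r}$.

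*Step 2: the scheme at a contact node.* The function $\Phi=v+\delta\chi-t-P_\theta$ lies below $U$ at the nodes of $B_{2r}$ and equals $U$ at $x$. Since $\delta/h\ge1$, its gradient is $(C\delta/h)$-Lipschitz. Writing $\xi_z=(U(x+hz)-U(x))/h$, we obtain
$$\xi_z\ge p\cdot z-C\delta\qquad(z\in Z),\tag{7}$$
where, with $\nu=\gamma'(\theta-s(x))\ge0$ and all functions evaluated at $x$,
$$p=D\Phi=Dv+\delta D\chi-D\pi^{T}\big(q+D\varphi(y)\big)+\nu Ds.\tag{8}$$
By (5),
$$|p-Dv|\le C\sqrt\delta,\qquad b\cdot(p-Dv)\ge\nu-C\delta.\tag{9}$$

Let $\tilde p$ be any vector such that $|\tilde p-Dv|\le C\sqrt\delta$ and $\xi_z\ge\tilde p\cdot z-C\delta$ for all $z$. We have $U(x)=\Phi(x)\le v(x)+\delta$. Hence (H1)–(H3), Taylor's formula and (2) give
$$0\le F[U](x)\le\lambda v+H(x,\tilde p)+C\delta\le-b\cdot(\tilde p-Dv)+C\delta.\tag{10}$$
Taking $\tilde p=p$ and using (9), we find $\nu\le C\delta$. For small $\delta_0$ this is less than $\sqrt\delta$, so (6) gives $\gamma(\theta-s(x))\le Ch\delta$. Since $u(x)=P_\theta(x)$, this means
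$$0\le u(x)-\mu-q\cdot y(x)-\varphi(y(x))\le Ch\delta.\tag{11}$$

*Step 3: two parameters with the same contact node.* Suppose that $(\mu',q')$ also leads to $x$, with corresponding $p'$ and $\nu'$. Put $\bar p=(p+p')/2$ and $w=(p-p')/2$, and take $e$ from Lemma 1. By (7), applied to both $p$ and $p'$,
$$\xi_z\ge\bar p\cdot z+|w\cdot z|-C\delta\ge(\bar p+e)\cdot z-C\delta.$$
As $|e|\le|w|\le C\sqrt\delta$, we may take $\tilde p=\bar p+e$ in (10). Together with (9), this yields
$$c|w|\le b\cdot e\le C\delta-b\cdot(\bar p-Dv)\le C\delta.$$
By (8), $2w=-D\pi^T(q-q')+(\nu-\nu')Ds$. The Jacobian of $(\pi,s)$ has a bounded inverse, so $|q-q'|\le C\delta$.

*Step 4: counting.* Consider the parameters that lead to one given node. By Step 3, $q$ lies in a ball of radius $C\delta$. By (11), for each $q$ the number $\mu$ lies in an interval of length $Ch\delta$. These parameters are therefore contained in a set of measure $Ch\delta^d$. There are at most $M$ contact nodes, so
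$$m\,\big(\delta\min(1,m/h)\big)^{(d-1)/2}\le CMh\delta^d.$$
In terms of $\hat m=m/(h\delta)$, this reads $\hat m\,\min(1/\delta,\hat m)^{(d-1)/2}\le CM$. Thus $\hat m\le CM\delta^{(d-1)/2}$ or $\hat m\le CM^{2/(d+1)}$. ∎

*Proof of Theorem 1.* Let $\delta=4\varepsilon$, and let $\Delta=Ch\delta L(M,\delta)$ be the bound in Proposition 1. Outside $B_r$ we have $\chi\le-1$, so $v+\delta\chi\le V$ at the nodes of $B_{2r}\setminus B_r$. We claim that
$$V^k\ge V\ \text{ in }\Omega,\qquad V^k\ge v+\delta\chi-k\Delta\ \text{ in }B_{2r}.\tag{12}$$
This holds for $k=0$. Assume it for $k$, and let $U=T_SV^k$ with $\operatorname{Card}S\le M$. Then $U\ge T_SV=V$, and $U=V^k$ off $S$. So $v+\delta\chi-k\Delta-U$ can be positive only in $S\cap B_r$, where $F[U]=0$. Proposition 1 gives $U\ge v+\delta\chi-(k+1)\Delta$. Since $S$ was arbitrary, (12) holds for $k+1$.

For small $\varepsilon_0$, we have $\chi\ge3/4$ at a node nearest to $x_0$. At that node $V^k-v\ge3\varepsilon-k\Delta$. Accuracy $\varepsilon$ therefore requires $k\Delta\ge2\varepsilon$. ∎

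**Remark 1.** The proof only uses that $V^{k+1}(x)\ge(T_SV^j)(x)$ for some $j\le k$ and some $S$ of size at most $M$. It thus covers minima and convex combinations of local solutions. For Bellman equations it also covers local Howard iterations stopped after any policy evaluation. Replacing $U$ by $-U$ gives the same theorem for methods started from below.

**Remark 2.** The condition on the direction of $b$ cannot be omitted. For (4) on the torus with the single velocity $e_1$, segments of $M\le1/h$ nodes reduce the distance to $V$ by the factor $(1+\lambda h)^{-M}$ per round.

## 4 Decompositions that attain the bound

### 4.1 A cyclic parallel Howard's algorithm

In this section we use the upwind scheme (4). The algorithm runs through a short list of nonoverlapping decompositions.

> **Cyclic Parallel Howard's Algorithm (CPHA)**
>
> Inputs: partitions $\mathcal P_0,\dots,\mathcal P_{J-1}$ of the grid, and $V^0$ with $F[V^0]\ge0$ on $\Omega_h$.
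>
> For $k\ge0$:
> 1. For all $S\in\mathcal P_{k\bmod J}$ in parallel, solve the local problem for $T_{S\cap\Omega_h}V^k$.
> 2. Let $V^{k+1}$ be equal to this function on $S$.

If all parts have at most $M$ nodes, CPHA is an $M$-method. We write $U^j=V^{jJ}$ for the result of $j$ complete cycles.

Fix $\tau>0$ and a control $\alpha(t,x)$ that is constant in $t$ on each interval $[i\tau,(i+1)\tau)$. Let $X_t$ be the Markov chain on the grid with generator $\mathcal L^{\alpha}$. Let $\zeta$ be its exit time from $\Omega$, with $\zeta=\infty$ on the torus.

The jump rate of $X$ is at most $C/h$. So if $\Psi$ is a function for which the jumps of $\Psi(X_t)$ are at most $Ch$, then
$$\Xi_t=\Psi(X_t)-\Psi(X_0)-\int_0^t\mathcal L^\alpha\Psi(X_s)\,ds\quad\text{is a martingale with}\quad\mathbb E|\Xi_t|^2\le Cht.\tag{13}$$

Let $\Sigma$ be a set of nodes that the chain cannot leave. We call the list of partitions *adapted to $\alpha$ on $\Sigma$* if, for all $t\ge0$ and $x\in\Sigma$, some part of some partition has the following property. With probability at least $1/2$, the chain started at $x$ at time $t$ stays in that part until the next multiple of $\tau$.

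**Lemma 2.** *The iterates of CPHA satisfy $V\le V^{k+1}\le V^k$. If the list is adapted to $\alpha$ on $\Sigma$ and $X_0=x\in\Sigma\cap\Omega_h$, there are bounded stopping times $\theta_j$ such that*
$$U^j(x)\le\mathbb E\Big[\int_0^{\theta_j\wedge\zeta}e^{-\lambda t}l(X_t,\alpha)\,dt+e^{-\lambda(\theta_j\wedge\zeta)}V^0(X_{\theta_j\wedge\zeta})\Big],\tag{14}$$
$$\mathbb E\,e^{-\mu\theta_j}\le\Big(\frac{1+e^{-\mu\tau}}2\Big)^j\qquad\text{for all }\mu>0.\tag{15}$$

*Proof.* We write $T_S$ for $T_{S\cap\Omega_h}$. If $F[V^k]\ge0$, comparison gives $T_SV^k\le V^k$ for every $S$, so $V^{k+1}\le V^k$. For a part $S$ used in this round, $V^{k+1}$ equals $T_SV^k$ on $S$ and lies below it elsewhere. By (H1), $F[V^{k+1}]\ge0$. By induction, all iterates are supersolutions, they decrease, and they lie above $V$.

It follows that $U^{j+1}\le T_SU^j$ on $S$, for every part $S$ in the list. The function $W=T_SU^j$ satisfies $W\le U^j$, and $\lambda W-\mathcal L^aW\le l(\cdot,a)$ on $S\cap\Omega_h$ for every $a$. Let $\theta$ be a bounded stopping time not exceeding the exit time from $S\cap\Omega_h$. Dynkin's formula gives, for $y\in S\cap\Omega_h$,
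$$U^{j+1}(y)\le W(y)\le\mathbb E_y\Big[\int_0^\theta e^{-\lambda t}l(X_t,\alpha)\,dt+e^{-\lambda\theta}U^j(X_\theta)\Big].\tag{16}$$
The same holds from any starting time.

Set $\theta_0=0$. Given $\theta_i$, take the part associated with $(\theta_i,X_{\theta_i})$. Let $\theta_{i+1}$ be the earlier of the exit time from that part and the first multiple of $\tau$ strictly after $\theta_i$. Applying (16) successively between the times $\theta_i\wedge\zeta$ proves (14), because all iterates agree outside $\Omega$.

At each step, $\lfloor\theta_i/\tau\rfloor$ does not decrease, and it increases by one with conditional probability at least $1/2$. This gives (15). ∎

We next build partitions into tubes along a given field.

**Lemma 3.** *Let $f$ be a bounded Lipschitz vector field on $\mathbb R^d$ or $\mathbb T^d$, and let $h\le\tau\le1$. There is a list of at most $C$ partitions of the grid, into parts of at most $C(\tau/h)^{(d+1)/2}$ nodes, with the following property. For every node $x$, one of the parts contains the upwind chain of $f$ started at $x$ up to time $\tau$, with probability at least $1/2$. The constant $C$ is independent of $\tau$.*

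*Proof.* Let $Y_t$ be the flow of $f$ and $\Lambda$ its Lipschitz constant. Apply (13) to the coordinate functions, lifting to $\mathbb R^d$ in the periodic case. Gronwall's lemma gives
$$\sup_{t\le\tau}|X_t-Y_t(x)|\le e^\Lambda\sup_{t\le\tau}|\Xi_t|.$$
By Doob's inequality, with probability at least $1/2$ this is at most $\rho:=C_0\sqrt{h\tau}$, for a suitable constant $C_0\ge1$. For $\kappa\ge1$ define the tubes
$$\mathcal N_\kappa(x)=\{y:\ |y-Y_t(x)|\le\kappa\rho\ \text{ for some }|t|\le\kappa\tau\}.$$
It suffices to place the nodes of each $\mathcal N_1(x)$ in a single part.

The map $Y_t$ is $e^{\Lambda|t|}$-Lipschitz. Hence, with $\kappa'=\kappa(1+e^{\Lambda\kappa})$,
$$y\in\mathcal N_\kappa(x)\quad\Longrightarrow\quad x\in\mathcal N_{\kappa'}(y)\ \text{ and }\ \mathcal N_\kappa(y)\subset\mathcal N_{\kappa'}(x).\tag{17}$$
Choose a maximal set $\mathcal C$ of nodes none of which lies in the tube $\mathcal N_1$ of another. By maximality and (17), there is a constant $\kappa_1$ such that for every node $x$ we have $\mathcal N_1(x)\subset\mathcal N_{\kappa_1}(y)$ for some $y\in\mathcal C$.

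Each of the tubes $\mathcal N_{\kappa_1}(y)$, $y\in\mathcal C$, meets only a bounded number of the others. Indeed, suppose that it meets $\mathcal N_{\kappa_1}(y')$. By (17), $y'\in\mathcal N_{\kappa_2}(y)$ for a constant $\kappa_2$. Thus $y'=Y_t(w)$ with $|t|\le\kappa_2\tau$ and $|w-y|\le C\rho$. Divide this range of $(t,w)$ into a bounded number of cells, of diameter at most $\tau$ in $t$ and $e^{-\Lambda\kappa_2}\rho$ in $w$. If $(t,w)$ and $(t',w')$ lie in one cell, then
$$|Y_{t'}(w')-Y_{t'-t}(Y_t(w))|\le\rho,$$
so $Y_{t'}(w')\in\mathcal N_1(Y_t(w))$. Each cell therefore accounts for at most one $y'\in\mathcal C$.

We can now colour these tubes greedily with a bounded number of colours, so that tubes of one colour are disjoint. Each colour class, completed by singletons, gives a partition of the grid.

Finally, a tube is covered by $C(1+\tau/\rho)$ balls of radius $C\rho$, and $\rho\ge h$. So it contains at most $C(\tau/h)^{1/2}(\tau/h)^{d/2}$ nodes. ∎

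### 4.2 Problems with finitely many controls

Let $\Omega=\mathbb T^d$ and let $\mathcal A$ be finite. Assume that the functions $l(\cdot,a)$ are Lipschitz, that the fields $f(\cdot,a)$ are $\Lambda$-Lipschitz, and that $\lambda>\Lambda$. The solution of (2) is the value function [1, Chapter III]:
$$v(x)=\inf_{a(\cdot)}\int_0^\infty e^{-\lambda t}l(y(t),a(t))\,dt,\qquad\dot y=f(y,a),\quad y(0)=x,$$
where the infimum is over measurable controls.

**Theorem 2.** *Under these assumptions, take the upwind scheme and $V^0\equiv1+\lambda^{-1}\max|l|$. There are $C,M_0$ such that the following holds for $M\ge M_0$ and $C\sqrt h\le\varepsilon\le1/2$. There is a list of at most $C$ partitions into sets of at most $M$ nodes, built from the flows of the fields $f(\cdot,a)$, for which CPHA satisfies $\|V^k-v\|\le\varepsilon$ whenever*
$$k\ge C\Big(\frac1{hM^{2/(d+1)}}+\frac1\varepsilon\Big)\log\frac1\varepsilon.$$

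*Proof.* Take $\tau=c\min(\varepsilon,hM^{2/(d+1)})$ with $c$ small. Then $h\le\tau\le1$, if $C$ and $M_0$ are large. Join the lists given by Lemma 3 for all $a\in\mathcal A$. The parts have at most $M$ nodes. The list is adapted, on the whole grid, to every control $\alpha(t)$ that is constant on the intervals $[i\tau,(i+1)\tau)$.

Fix a node $x$ and a measurable control $a(\cdot)$ with trajectory $y$. We round it to such a control $\alpha$, in the manner of [16]. For $a'\in\mathcal A$ put
$$E_{a'}(t)=\int_0^t\big(\mathbf 1_{a(s)=a'}-\mathbf 1_{\alpha(s)=a'}\big)\,ds.$$
These functions sum to zero, so on $[i\tau,(i+1)\tau)$ we may let $\alpha$ be an element $a'$ with $E_{a'}(i\tau)\ge0$. Only the chosen function can decrease on that interval. Hence $E_{a'}\ge-\tau$ at all times, and $|E_{a'}|\le\tau\operatorname{Card}\mathcal A$. Integration by parts gives, for $g=f$ and for $g=l$,
$$\Big|\int_0^t\big(g(y(s),a(s))-g(y(s),\alpha(s))\big)\,ds\Big|\le C\tau(1+t).\tag{18}$$
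From (13), (18) and Gronwall's lemma, the chain controlled by $\alpha$ satisfies
$$\mathbb E|X_t-y(t)|\le C(\tau+\sqrt h)(1+t)e^{\Lambda t}.\tag{19}$$
Since $\lambda>\Lambda$, (18) and (19) show that the expected infinite-horizon cost of this chain exceeds the cost of $a(\cdot)$ by at most $C(\tau+\sqrt h)$. Stopping at $\theta_j$ as in (14) changes the expected cost by at most $C\,\mathbb Ee^{-\lambda\theta_j}$. Using (15) and taking the infimum over $a(\cdot)$, we get
$$U^j\le v+C(\tau+\sqrt h)+Ce^{-c\tau j}.$$

The opposite inequality is the classical estimate $V\ge v-C\sqrt h$ (cf. [5]), which follows in the same way. If the feedback $\alpha^*$ attains the maximum in $F[V]=0$, then $V(x)$ is the expected cost of its chain. Let $y$ be the trajectory of the random control $t\mapsto\alpha^*(X_t)$. Its cost is at least $v(x)$, and (19) holds for it without the term $\tau$.

Since $V\le V^{k+1}\le V^k$, it suffices to perform $C\tau^{-1}\log(1/\varepsilon)$ cycles. ∎

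**Corollary 1.** *In the setting of Theorem 2, suppose that there is an oblique point. Let $C\sqrt h\le\varepsilon\le\varepsilon_0$ and $M_0\le M\le\varepsilon^{-(d+1)/2}$. Then the least number $k^*$ of rounds in which an $M$-method started from $V^0$ reaches accuracy $\varepsilon$ satisfies*
$$\frac c{hM^{2/(d+1)}}\le k^*\le\frac{C\log(1/\varepsilon)}{hM^{2/(d+1)}}.$$

*Proof.* In this range $L(M,\varepsilon)\le2M^{2/(d+1)}$ and $hM^{2/(d+1)}\le h/\varepsilon\le\varepsilon$. Moreover $V\ge v-\varepsilon$ and $V^0\ge v+1$. Apply Theorems 1 and 2. ∎

### 4.3 The eikonal equation

We turn to the equation used for the tests of [7],
$$v+|Dv|=1\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega.$$
We use (4) with $\mathcal A$ the closed unit ball, $f(x,a)=a$, $l=1$, $\lambda=1$, and zero values at the exterior nodes.

Let $\Omega=\{\min_jd_j>0\}$ be a bounded convex polytope. Here $d_j$ is the signed distance to the hyperplane of the $j$-th facet, and $n_j=-Dd_j$ is the outer unit normal. Then $v=1-\exp(-\min_jd_j)$.

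**Theorem 3.** *For this problem let $V^0=1$ on $\Omega_h$. There are $c,C,M_0,\varepsilon_0>0$, depending only on $\Omega$, such that the following holds for $M\ge M_0$ and $Ch\le\varepsilon\le\varepsilon_0$.*

*(i) If some $n_j$ has no zero coordinate, every $M$-method started from $V^0$ needs at least $c/(hL(M,\varepsilon))$ rounds to reach $\|V^k-v\|\le\varepsilon$.*

*(ii) There is a list of at most $C$ partitions into sets of at most $M$ nodes for which CPHA satisfies $\|V^k-v\|\le\varepsilon$ whenever*
$$k\ge C\Big(\frac1{hL(M,\varepsilon)}+\log\frac1\varepsilon\Big).$$

*Proof.* The choice $a=0$ in (4) shows that $F[V^0]\ge0$, and hence $V^0\ge V$.

*Step 1: the discretization error, and (i).* For a constant $K_1\ge1$ put
$$\tilde d=-K_1h\log\sum_je^{-d_j/(K_1h)},\qquad w_j=e^{(\tilde d-d_j)/(K_1h)},\qquad\psi=1-e^{-\tilde d}.$$
The weights $w_j$ sum to one, and $\min_jd_j-CK_1h\le\tilde d\le\min_jd_j$. Differentiation gives $D\tilde d=-\sum_jw_jn_j$ and
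$$\omega:=1-|D\tilde d|^2=\tfrac12\sum_{i,j}w_iw_j|n_i-n_j|^2,\qquad|D^2\tilde d|\le\frac{\omega}{K_1h}.$$
A displacement of length at most $h$ changes each $w_j$ by a factor at most $e^2$. It therefore changes $\omega$ by a bounded factor, and the same is true of $e^{-\tilde d}$. Since $|D\tilde d|-1\le-\omega/2$, Taylor's formula yields
$$F[\psi]\le e^{-\tilde d}\Big(-\frac\omega2+C\frac\omega{K_1}+Ch\Big),$$
with $C$ independent of $K_1$.

Fix $K_1\ge2C$. Then $F[\psi]\le Ch$ on $\Omega_h$, and $\psi\le0$ outside $\Omega$. By comparison,
$$V\ge\psi-Ch\ge v-Ch\quad\text{on }\Omega_h.\tag{20}$$
Near the relative interior of the $j$-th facet, $v=1-e^{-d_j}$ and $b=n_j$. If $n_j$ has no zero coordinate, these points are oblique. Also $V^0-v\ge e^{-D_0}$, where $D_0=\operatorname{diam}\Omega$. Theorem 1 gives (i).

*Step 2: a criterion for (ii).* By (20) and Lemma 2, only an upper bound on $V^k-v$ is needed. Put
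$$\tau=\min\{1,c\,hL(M,\varepsilon)\},\qquad\eta=\frac{\varepsilon}{8(D_0+1)},$$
with $c$ small and then $M_0$ so large that $\tau\ge h$. Fix $x\in\Omega_h$ and an index $j$ minimizing $d_j(x)$.

We shall find a feedback $\alpha$, a set $\Sigma\ni x$ that its chain cannot leave, and a function $\Psi$ on $\Sigma$ such that
$$\Psi\ge d_j,\qquad\Psi(x)=d_j(x),\qquad\mathcal L^\alpha\Psi\le-1+\eta,\tag{21}$$
and the jumps of $\Psi(X_t)$ are at most $Ch$. We shall also find a bounded list of partitions, with parts of at most $M$ nodes, that is adapted to $\alpha$ on $\Sigma$. This list will depend on $j$ but not on $x$, and CPHA will use the union of the lists over all facets.

Assume this done. Since $\Psi(X_{t\wedge\zeta})\ge-h$, Dynkin's formula gives $(1-\eta)\mathbb E\zeta\le d_j(x)+h$. Hence
$$\mathbb E\zeta\le d_j(x)+h+\varepsilon/4.$$
Let $t_0=2D_0+2$. On the event $\zeta>t_0$ we have $0\le\Psi(X_{t_0})\le D_0-t_0/2+\Xi_{t_0}$, so $\Xi_{t_0}\ge1$. By (13), this event has probability at most $Ch$.

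The random variable in (14), after $i$ cycles, equals $1$ if $\theta_i<\zeta$ and $1-e^{-\zeta}$ otherwise. By Jensen's inequality and (15) with $\mu=1/\tau$,
$$\begin{aligned}U^i(x)&\le1-e^{-\mathbb E\zeta}+\mathbb P(\zeta>t_0)+\mathbb P(\theta_i<t_0)\\&\le v(x)+\frac\varepsilon4+Ch+e^{t_0/\tau}\Big(\frac{1+e^{-1}}2\Big)^i.\end{aligned}$$
This is at most $v(x)+\varepsilon$ once $i\ge C(1/\tau+\log(1/\varepsilon))$, as (ii) requires.

*Step 3: the case $M^{2/(d+1)}\ge M\varepsilon^{(d-1)/2}$.* Take $\alpha\equiv n_j$ and $\Psi=d_j$, and let $\Sigma$ be the whole grid. Then $\mathcal L^\alpha\Psi=-1$. Lemma 3, applied to the constant field $n_j$, provides the partitions.

*Step 4: the feedback in the opposite case.* We confine the chain to a cylinder around the line through $x$ with direction $n_j$. Let $Q=20\sqrt d$. Fix $K_2\ge Q$ such that $K_2\log(1+1/(Q\sqrt d))\ge2$, and put
$$R=\max\{2Q,\sqrt{2K_2Q/\eta}\}\le C\varepsilon^{-1/2}.$$
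Let $\Pi$ be the orthogonal projection on $n_j^\perp$. For a node $y$ set
$$\xi=\frac{\Pi(y-x)}h,\qquad\vartheta=\frac{|\xi|^2}{R^2},\qquad q=R(1-\vartheta).$$
Define
$$\Sigma=\{q\ge Q-3\},\qquad\Psi=d_j+K_2h\log(R/q).$$
The first two conditions of (21) hold. From a node of $\Sigma$, a step $\pm he_i$ changes $q$ by
$$\Delta q=\frac{\mp2\xi_i-|\Pi e_i|^2}R,\qquad|\Delta q|\le3.$$
In particular, a step inside $\Sigma$ changes $\Psi$ by at most $Ch$.

Where $q\ge Q$, take the unit vector
$$\alpha=\sqrt{1-|g|^2}\,n_j-g,\qquad g=\frac{Q\,\xi}{Rq}.$$
All jumps from such a node remain in $\Sigma$. We have $\mathcal L^\alpha d_j\le-1+|g|^2=-1+Q^2\vartheta/q^2$. Using $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, together with $q\le R$ and $\sum_i|\alpha_i|\le\sqrt d$, we also get
$$h\,\mathcal L^\alpha\log(R/q)\le\frac{2\alpha\cdot\xi}{Rq}+\frac{10\sqrt d}{q^2}=\frac{Q}{q^2}\Big(\frac12-2\vartheta\Big).$$
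As $K_2\ge Q$, it follows that
$$\mathcal L^\alpha\Psi\le-1+\frac{K_2Q}{q^2}\Big(\frac12-\vartheta\Big).$$
If $\vartheta\ge1/2$, this is at most $-1$. Otherwise $q\ge R/2$, and it is at most $-1+2K_2Q/R^2\le-1+\eta$.

Where $Q-3\le q<Q$, we have $\vartheta\ge1/2$, so $|\xi_i|\ge R/\sqrt{2d}$ for some $i$. Take $\alpha=-\operatorname{sgn}(\xi_i)e_i$. The only possible jump has $\Delta q\ge\sqrt{2/d}-1/R\ge1/\sqrt d$. It remains in $\Sigma$, and
$$\mathcal L^\alpha\Psi\le1-K_2\log\Big(1+\frac1{Q\sqrt d}\Big)\le-1.$$
This proves (21).

*Step 5: the partitions for this feedback.* The jump rate is at most $\sqrt d/h$. By Markov's inequality, with probability at least $1/2$ the chain travels a distance at most $2\sqrt d\,\tau$ in time $\tau$. Since it stays in $\Sigma$, its displacement orthogonal to $n_j$ never exceeds $2hR$.

Tile $\mathbb R^d$ by half-open boxes with one side of length $9\sqrt d\,\tau$ parallel to $n_j$ and the other sides of length $9hR$. Take the $2^d$ translates of this tiling by half sides. For any point, in one of these tilings its distance to each face of its box is at least a quarter of the corresponding side. The list is therefore adapted to $\alpha$ on $\Sigma$, and it does not depend on $x$.

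A box contains at most $C(\tau/h)\varepsilon^{-(d-1)/2}$ nodes. In the present case $L\le2M\varepsilon^{(d-1)/2}$, so this number is at most $M$ if the constant $c$ in $\tau$ is small. ∎

**Remark 3 (number of threads).** Merging parts preserves adaptedness. We may therefore merge them until at most one part contains $M/2$ or fewer nodes of $\Omega_h$. Theorems 2 and 3 then use at most $2N/M+1$ threads, whereas the lower bound allows any number.

In Theorem 3, with an oblique facet, take $\varepsilon$ of order $h$ and put $P=N/M$. For $P\le h^{-(d-1)/2}$, $O(\log(1/h))$ rounds suffice. For larger $P$ the optimal number has order $(P^2h^{d-1})^{1/(d+1)}$, up to the additive logarithm.

## 5 Special cases

### 5.1 Decompositions fixed in advance

In PHA, and in its recursive version with a prescribed nesting, every local problem is posed on a part of one fixed partition. The next result shows that this is a real restriction, whatever the shapes of the parts and the order in which they are treated.

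**Proposition 2.** *Consider (4) on $\mathbb T^d$ with $\lambda=1$, $l=0$ and the single velocity $(1,\dots,1)$, so that $v=V=0$. Fix any partition of the grid into sets of at most $M\le(2h)^{-d}$ nodes. If an $M$-method starts from $V^0\equiv1$ and uses only these sets and the empty set, then*
$$\|V^k-v\|\ge1-khM^{1/d}.$$

*Proof.* Let $\nu(x)$ be the number of indices $i$ such that $x$ and $x+he_i$ lie in different parts. For a part $S$, let $m_i$ be the number of grid lines of direction $e_i$ that meet $S$. The Loomis–Whitney inequality [13] states that $\prod_im_i\ge(\operatorname{Card}S)^{d-1}$. Hence $\sum_im_i\ge d(\operatorname{Card}S)^{1-1/d}$.

At most $h\operatorname{Card}S$ lines of each direction are contained in $S$. Every other line that meets $S$ contributes at least one to $\sum_S\nu$. Thus
$$\sum_{x\in S}\nu(x)\ge d\,(M^{-1/d}-h)\operatorname{Card}S\ge M^{-1/d}\operatorname{Card}S.$$
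Let $u$ solve the linear equation $F[u]=u-\mathcal Lu=\nu/h$. Since $\mathcal Lu$ has mean zero, $m:=\max u\ge h^{-1}M^{-1/d}$.

We claim that $V^k\ge(u-k)/m$. This holds for $k=0$. On a part $S$ we have $\mathcal L\mathbf 1_S=-\nu/h$, and so $F[u-k-\mathbf 1_S]=-k-1<0$ there. If the claim holds for $k$, comparison gives
$$T_SV^k\ge\frac{u-k-\mathbf 1_S}m\ge\frac{u-k-1}m.$$
This proves the claim. Evaluating it at a maximum point of $u$ concludes the proof. ∎

Theorem 2 applies to this problem. For fixed $\varepsilon\le1/2$, small $h$ and $M_0\le M\le h^{-(d+1)/2}$, CPHA therefore needs fewer rounds than any fixed decomposition by a factor at least $cM^{(d-1)/(d(d+1))}$. This factor is $cM^{1/6}$ in dimensions two and three.

### 5.2 Max-min problems

The parallel algorithm is extended to max-min problems in [7, Section 5.3]. Theorem 1 covers such problems, but the analogue of Theorem 2 fails for them.

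Let $\beta$ be a Lipschitz function on $\mathbb T^d$, equal to $1$ on a closed ball $B^+$ and to $-1$ on a closed ball $B^-$, both of radius $1/8$. Let $\beta^\pm$ be its positive and negative parts. The equation $v+\beta(x)\sum_i|\partial_iv|=0$ has the upwind scheme
$$F[U]=U+\max_{a}\min_{a'}\big\{-\beta^+\mathcal L^aU-\beta^-\mathcal L^{a'}U\big\},\qquad a,a'\in\{-1,0,1\}^d,$$
where $\mathcal L^a$ corresponds to the constant velocity $a$. Again $v=V=0$.

**Proposition 3.** *For this scheme, every $M$-method started from $V^0\equiv1$ or from $V^0\equiv-1$ satisfies $\|V^k-v\|\ge e^{-1/8}$ for all $k\le(8dhM^{1/d})^{-1}$.*

*Proof.* Let $V^0\equiv1$; the other case is symmetric, with $B^+$ in place of $B^-$. All iterates are nonnegative. Put $n=d\lfloor M^{1/d}\rfloor$. We may assume $nh\le1/8$, since otherwise only $k=0$ is concerned.

Let $W=T_SV^k$ with $\operatorname{Card}S\le M$. At a node $y\in S\cap B^-$ the scheme reads $W=\max_{a'}\mathcal L^{a'}W$. Hence $W(y)\ge W(y')/(1+h)$ for every neighbour $y'$.

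A cube with $\lfloor M^{1/d}\rfloor+1$ nodes per side has more than $M$ nodes. So from any node $x$, some lattice path of at most $n$ steps reaches the complement of $S$. Following it up to its first node outside $S$, we obtain
$$V^{k+1}(x)\ge(1+h)^{-n}\min_{|y-x|\le nh}V^k(y),$$
provided the ball of radius $nh$ about $x$ lies in $B^-$. We use this near the centre $x^-$ of $B^-$.

The point $x^-$ need not be a node, but there is enough room. The path stays in a cube with corner $x$, so it moves at most $nh/\sqrt d$, and we may orient the cube freely. Start at a node nearest to $x^-$, and always orient the cube towards $x^-$ in each coordinate. After $k\ge1$ such paths, every coordinate has stayed within $k\lfloor M^{1/d}\rfloor h$ of the corresponding coordinate of $x^-$. For $knh\le1/8$ all the nodes visited thus lie in $B^-$, which is all that the inequality along the paths requires. At the starting node we get $V^k\ge(1+h)^{-kn}\ge e^{-1/8}$. ∎

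By Example 2, overlapping cubes are of optimal order for this problem at any fixed accuracy $\varepsilon\le1/2$.

## 6 Conclusions

Reducing a Hamilton–Jacobi problem to Dirichlet problems of size $M$ has a cost that no choice of subdomains can avoid. Under the assumptions of Theorem 1 it is at least $c/(hL(M,\varepsilon))$ rounds. For the upwind eikonal scheme in a polytope with an oblique facet, this is the exact order up to an additive logarithm. The optimal method alternates between a few decompositions into thin tubes. A single fixed decomposition can be worse by a power of $M$, and for max-min problems tubes may give no gain over cubes.

These results count rounds of local solves and measure errors in the maximum norm. They do not estimate the work inside a thread. The lower bounds do not cover coarse-grid corrections between rounds or extrapolation with negative weights. Under the hypotheses of Theorem 1, a method with a smaller order of rounds must use some operation beyond local Dirichlet solves, their minima and their averages.
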